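# SPURIOUS DIRECTIONS IN SUFFICIENT DIMENSION REDUCTION WITH SKEW-NORMAL AND SKEW-ELLIPTICAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the predictor vector is skew-normal with $q$ skewing directions, the generalized Stein's Lemma allows inverse regression up to $q$ nonzero eigenvalues beyond the structural dimension $K$. We study how large these spurious eigenvalues can be at the population level. For fixed $K$, over all dimensions, skew-normal predictors and regressions, the supremum of the $k$th spurious eigenvalue has exact order $k^{-5}\log^2(ek)$ when $K=1$, and $k^{-(K+1)/(K-1)}$ when $K\ge3$. When $K=2$ the order is $k^{-3}$ up to a logarithmic factor. The upper bounds hold for every log-concave predictor. The supremum for $m$-component skew-normal mixtures is expressed exactly through the one-component supremum. No decay holds for the full skew-elliptical class: with one component and a single index, all eigenvalues can be arbitrarily close to one.

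*Key words and phrases:* Central subspace, linearity condition, log-concavity, skew-elliptical distributions, sliced inverse regression, Stein's Lemma.

## 1. Introduction

Let $Y$ be a real response and $X$ a $p$-dimensional predictor with nonsingular covariance matrix $\Gamma$. Sufficient dimension reduction looks for a $p\times K$ matrix $B$ of rank $K$ such that
$$Y\perp\!\!\!\perp X\mid B^\tau X. \tag{1.1}$$
The smallest such column space is the central subspace, and its dimension is the structural dimension. Put $Z=\Gamma^{-1/2}(X-EX)$. Sliced inverse regression (SIR, Li (1991)) uses the matrix $\mathrm{Cov}\{E(Z|Y)\}$, whose eigenvalues are $1\ge\lambda_1\ge\lambda_2\ge\cdots$. If $E(X|B^\tau X)$ is linear, as it is for elliptical $X$, then $\lambda_{K+1}=0$. Otherwise $\lambda_{K+1},\lambda_{K+2},\ldots$ can be positive, and we call them spurious.

Guan, Xie and Zhu (2017) asked how far ellipticity can be violated, and extended Stein's Lemma to skew-elliptical distributions and their mixtures. For a skew-normal predictor with $q$ skewing directions, their identity gives $\lambda_{K+q+1}=0$. This leaves open the size of the $q$ eigenvalues in between, and it is vacuous when $q\ge p-K$.

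Other work on the failure of linearity takes different routes. Duan and Li (1991) and Li (1997) related the resulting bias and loss of information to the nonlinearity of $E(X|B^\tau X)$. Hall and Li (1993) and Steinberger and Leeb (2018) obtained approximate linearity for most $B$ when $p$ is large, which gives no guarantee for a specified $B$. Li and Dong (2009) modelled $E(X|B^\tau X)$ by finitely many functions. Chen, Shi, Zhu and Zhu (2018) and Luo and Guo (2023) adjusted inverse regression under mixture models. Huang, Tian and Lin (2023) bounded the last genuine eigenvalue $\lambda_K$ for normal predictors, where there are no spurious ones. None of these results gives a rate for $\lambda_{K+k}$ that holds for all $B$ and is free of $p$ and $q$.

We give such a rate for skew-normal predictors, and construct examples that attain it up to a constant, or up to a logarithmic factor when $K=2$. In a single-index regression, for instance,
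$$\lambda_{1+k}\le \text{constant}\times k^{-5}\log^2(ek),$$
whatever the number and strength of the skewing directions. Neither the exponent nor the logarithm can be improved. We also find the exact effect of mixing skew-normal components, and show that no bound below one is possible for an arbitrary elliptical generator.

The upper bound rests on the fact that $E(X|B^\tau X=t)$ is nearly affine wherever the log-density of $B^\tau X$ is nearly affine, with an error that does not depend on $p$. The change of behaviour at $K=2$ comes from caps of a ball. Caps play a similar role in the metric entropy of convex functions (Gao and Wellner (2017)) and in log-concave density estimation (Kim and Samworth (2016)), and we borrow that geometry.

Section 2 describes the distributions. Section 3 states the results, and Section 4 gives the examples behind the lower bounds. Section 5 has concluding remarks. All proofs are in the Appendix.

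## 2. Skew-elliptical Distributions and Their Mixtures

We use the selection form of these distributions; see Arellano-Valle and Azzalini (2006) and Arellano-Valle and Genton (2010).

**Definition 1** (Skew-elliptical distribution). Let $(\Xi,U)\in R^p\times R^q$ have an elliptical density with location $(\mu,0)$ and positive definite scatter matrix $\mathrm{diag}(\Sigma,D)$. Let $C$ be a $p\times q$ matrix and $\nu\in R^q$. The law of $\Xi$ given the coordinatewise inequalities $U\le C^\tau\Xi+\nu$, an event assumed to have positive probability, is skew-elliptical with $q$ skewing directions.

**Definition 2** (Skew-normal distribution). When $(\Xi,U)$ is normal, this law is skew-normal, written $SN_{p,q}$. Its density is proportional to
$$\phi_p(x;\mu,\Sigma)\,\Phi_q(C^\tau x+\nu;D), \tag{2.1}$$
where $\phi_p$ is the normal density and $\Phi_q(\cdot\,;D)$ is the distribution function of $N_q(0,D)$. An $m$-component skew-normal mixture is a convex combination of $m$ such densities, with no relation imposed among their parameters.

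**Remark 1.** By the theorem of Prékopa (1973), integrating out some arguments of a log-concave function leaves a log-concave function. So a skew-elliptical density is log-concave whenever the density of $(\Xi,U)$ is; compare Azzalini and Regoli (2012). In particular, every $SN_{p,q}$ density is log-concave.

## 3. Bounds for the Spurious Eigenvalues

### 3.1. A review of the simple covariance

For any random vector $Y$, write $\lambda_r(X|Y)$ for the $r$th eigenvalue of $\mathrm{Cov}\{E(Z|Y)\}$, and set it to zero for $r>p$. For $r\le p$,
$$\lambda_r(X|Y)=\max_{\dim S=r}\ \min_{0\ne\theta\in S}\frac{\mathrm{Var}\{E(\theta^\tau X|Y)\}}{\mathrm{Var}(\theta^\tau X)}. \tag{3.1}$$
Dually, it is the minimum, over subspaces of codimension $r-1$, of the maximum of this ratio. Replacing $Y$ by a function of $Y$ cannot increase it. Under (1.1), Jensen's inequality gives
$$\lambda_r(X|Y)\le\lambda_r(X|B^\tau X), \tag{3.2}$$
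with equality when $Y$ is a one-to-one Borel function of $B^\tau X$.

The simple covariances $\mathrm{Cov}\{Z,h(Y)\}$ with $\mathrm{Var}\{h(Y)\}\le1$ fill an ellipsoid with semi-axes $\lambda_r^{1/2}$. Hence $\lambda_{r+1}^{1/2}$ is the smallest error with which all of them can be confined to an $r$-dimensional subspace. For $X\sim SN_{p,q}$, the one-component case of Corollary 1 of Guan, Xie and Zhu (2017) places $\mathrm{Cov}\{X,h(Y)\}$ in $\Sigma\,\mathrm{span}(B,C)$. Thus $q$ extra directions give zero error. We ask what fewer directions can achieve.

Throughout, $u\lesssim v$ means that $u\le cv$ for a constant $c$ depending only on $K$, and $u\asymp v$ means that $u\lesssim v\lesssim u$.

### 3.2. Skew-normal and log-concave predictors

For integers $k\ge1$, put
$$R_1(k)=k^{-5}\log^2(ek),\qquad R_K(k)=k^{-(K+1)/(K-1)}\quad(K\ge2).$$

**Theorem 1** (Upper bound). *Let $X$ have a log-concave density on $R^p$, and let (1.1) hold. For every $k\ge1$,*
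$$\lambda_{K+k}(X|Y)\lesssim\begin{cases}R_K(k),&K\ne2,\\ R_2(k)\log^5(ek),&K=2.\end{cases}$$

**Theorem 2** (Lower bound). *For every $K\ge1$ and $k\ge1$, there are $X\sim SN_{p,q}$ with $p,q\lesssim k$, and a response satisfying (1.1), such that*
$$\lambda_{K+k}(X|Y)\gtrsim R_K(k).$$
*For $K=1$ one can take $Y=B^\tau X$. For $K\ge2$ one can take a function of $B^\tau X$ with finitely many values.*

**Remark 2.** Let $S_k$ be spanned by the leading $K+k-1$ eigenvectors of $\mathrm{Cov}\{E(Z|B^\tau X)\}$, chosen to include $\Gamma^{1/2}\mathrm{span}(B)$. This subspace depends only on $B$ and the law of $X$. For log-concave $X$ and $K\ne2$, Theorem 1 gives
$$\mathrm{dist}^2\big(\mathrm{Cov}\{Z,h(Y)\},S_k\big)\lesssim R_K(k)\,\mathrm{Var}\{h(Y)\}$$
simultaneously for all responses satisfying (1.1) and all transformations $h$. In the examples of Theorem 2, no subspace of this dimension does better in order. At a given accuracy, therefore, the adjustment in the generalized Stein's Lemma involves a number of directions that is bounded independently of $q$.

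### 3.3. The indicator family

The method of Guan, Xie and Zhu (2017) integrates over the transformations $I(Y\le y)$. Without the skewness adjustment, and in the standardized scale, this gives the cumulative slicing matrix of Zhu, Zhu and Feng (2010),
$$M=\int \mathrm{Cov}\{Z,I(Y\le y)\}\,\mathrm{Cov}\{Z,I(Y\le y)\}^\tau\,dF_Y(y).$$
Let $\kappa_1\ge\kappa_2\ge\cdots$ be its eigenvalues.

**Corollary 1.** *Let $K=1$. For every log-concave $X$ and every response satisfying (1.1), $\kappa_{1+k}\lesssim k^{-7}\log^2(ek)$. For every $k$, this order is attained by a skew-normal predictor with $p,q\lesssim k$ and $Y=B^\tau X$.*

### 3.4. Mixtures and other generators

Let $\Lambda_{K,m}(r)$ be the supremum of $\lambda_r(X|Y)$ over all dimensions, all $m$-component skew-normal mixtures, and all responses satisfying (1.1).

**Theorem 3** (Mixtures). *For all $K,m\ge1$ and $r\ge m$,*
$$\Lambda_{K,m}(r)=\Lambda_{K,1}(\lfloor r/m\rfloor).$$
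*In particular, $\Lambda_{K,m}\{m(K+k)\}\asymp R_K(k)$ for $K\ne2$, with constants free of $m$.*

The next result shows that Theorem 1 does not extend to the whole class in Definition 1.

**Theorem 4** (General generators). *For every $p\ge2$ and $\varepsilon>0$, there are a skew-elliptical $X$ in $R^p$ with $q=2p$, and a vector $\beta$, such that $Y=\beta^\tau X$ satisfies*
$$\lambda_p(X|Y)>1-\varepsilon.$$
*The underlying elliptical law can be taken to be a finite scale mixture of normals.*

Here the central subspace is a line, but the SIR matrix is within $\varepsilon$ of the identity.

### 3.5. Consequences for the structural dimension

The structural dimension is often chosen by counting eigenvalues above a threshold $\varepsilon$. By Theorems 1 and 2, as $\varepsilon\to0$ the largest possible excess of the population count over $K$, for skew-normal predictors, has order
$$\varepsilon^{-1/5}\log^{2/5}(1/\varepsilon)\quad(K=1),\qquad \varepsilon^{-(K-1)/(K+1)}\quad(K\ge3).$$
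By Theorem 3, these orders are multiplied by $m$ for mixtures. By Weyl's inequality, they also apply to any estimate of the SIR matrix whose error in operator norm is at most $\varepsilon/2$.

## 4. Extremal Examples

In both examples $X=(T,W)\in R^K\times R^n$ and $B^\tau X=T$. The density is proportional to
$$\exp\Big(-\sum_{j=1}^n w_j\Big)\,I\{(t,w)\in\mathcal P\}, \tag{4.1}$$
where $\mathcal P$ is a polyhedron. The proof of Theorem 2 shows that these laws are limits of skew-normal laws, with one skewing direction for each inequality defining $\mathcal P$.

**Example 1** ($K=1$). Let $N=6n$, $L=\log N$ and $t_j=j/N$. Define $\mathcal P$ by
$$0\le t\le1,\qquad 0\le w_j\le \ell_j(t):=L-(t-t_j)_+\quad(j=1,\ldots,n).$$
This takes $3n+2$ linear inequalities. Given $T$, the $W_j$ are independent exponential variables truncated far in the tail. Each truncation removes probability of order $1/N$, so all $n$ together change the density of $T$ by only a bounded factor. Each one nevertheless puts a kink of size about $(\log N)/N$ in $E(W_j|T=t)$. This is the source of the logarithm in $R_1$.

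**Example 2** ($K\ge2$). Let $\delta=c_0n^{-1/(K-1)}$. Choose $c_0>0$, depending only on $K$, so small that $(1-\delta^2)^K\ge1/2$ and there are unit vectors $u_1,\ldots,u_n\in R^K$ at mutual distances at least $3\delta$. Put
$$H_j(t)=\delta^{-2}(u_j^\tau t-1+\delta^2)_+ .$$
Define $\mathcal P$ by $t\in[-1,1]^K$ and $w_j\ge H_j(t)$ for all $j$. This takes $2K+2n$ linear inequalities. Then $T$ has density proportional to $\exp(-\sum_jH_j)$ on the cube. The variables $W_j-H_j(T)$ are independent standard exponentials, independent of $T$. Inside the unit ball, each $E(W_j|T=t)$ varies on its own cap.

## 5. Concluding Remarks

For skew-normal predictors, the rank bound supplied by the generalized Stein's Lemma is complemented by a decay bound that is free of $p$, $q$ and the parameters. Its order is exact except when $K=2$, where we have not closed the gap between $k^{-3}$ and $k^{-3}\log^5(ek)$. We have not optimized the constants, and the examples use extreme parameter values, so a given predictor may behave much better. Skew-$t$ predictors are not log-concave and are not covered by Theorem 1. Theorem 4 shows that an extension to them must use more than their representation as scale mixtures of normals.

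## Appendix: Proofs

We use Prékopa's theorem, stated in Remark 1, and the following envelope bound (Kim and Samworth (2016)). For each $d$ there are $A_d,a_d>0$ such that every log-concave density on $R^d$ with mean zero and identity covariance is at most $A_de^{-a_d|x|}$ at every $x$.

We first fix notation for Theorem 1. By (3.2), it suffices to bound $\lambda_{K+k}(X|B^\tau X)$, and we may assume $p>K$. After a rotation, $Z=(T,W)$, where $T\in R^K$ is an invertible affine function of $B^\tau X$. Put
$$\zeta(t)=E(W|T=t),\qquad G=E\{\zeta(T)\zeta(T)^\tau\}.$$
Since $T$ and $W$ are uncorrelated, $\mathrm{Cov}\{E(Z|T)\}=\mathrm{diag}(I_K,G)$. Thus $\lambda_{K+k}(X|T)$ is the $k$th eigenvalue of $G$.

For a unit vector $\theta$, let $f_\theta$ be the density of $(T,\theta^\tau W)$, and let $f_T$ be that of $T$. We define these densities, and $\zeta$, pointwise by integrating the density of $Z$. Both are log-concave and standardized. Hence there are $A,a>0$, depending only on $K$, with
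$$f_T(t)\le Ae^{-a|t|},\qquad f_\theta(t,w)\le Ae^{-a|w|}.$$
Write $f_T=Ae^{-V}$, so that $V$ is convex and $V(t)\ge a|t|$. Let $\Omega$ be the interior of $\{V<\infty\}$. For integers $j\ge1$, the set $\Omega_j=\{t\in\Omega:V(t)<j\}$ is open, convex, and contained in the ball of radius $j/a$.

**Lemma A.1** (Conditional means). *On $\Omega_j$ we have $|\zeta|\lesssim j$. Let $t_0,t_1\in\Omega_j$, $\alpha\in[0,1]$, $t=(1-\alpha)t_0+\alpha t_1$ and $0<\varepsilon\le1$. If $(1-\alpha)V(t_0)+\alpha V(t_1)-V(t)\le\varepsilon$, then*
$$|(1-\alpha)\zeta(t_0)+\alpha\zeta(t_1)-\zeta(t)|\lesssim j\,\varepsilon\log(e/\varepsilon).$$

**Proof.** Fix a unit vector $\theta$. For $0<u<1$, define $Q_t(u)$ by $P\{\theta^\tau W>Q_t(u)\mid T=t\}=u$. It is unique because the conditional density is log-concave. For $t\in\Omega_j$ that density is at most $e^{j-a|w|}$, so
$$|Q_t(u)|\lesssim j+\log\frac1{u(1-u)}. \tag{A.1}$$
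Since $\theta^\tau\zeta(t)=\int_0^1Q_t(u)\,du$ and $\theta$ is arbitrary, $|\zeta(t)|\lesssim j$.

By Prékopa's theorem, $\bar F(t,w)=\int_w^\infty f_\theta(t,x)\,dx$ is log-concave in $(t,w)$. At $w=(1-\alpha)Q_{t_0}(u)+\alpha Q_{t_1}(u)$, this gives
$$\bar F(t,w)\ge u\,f_T(t_0)^{1-\alpha}f_T(t_1)^\alpha\ge ue^{-\varepsilon}f_T(t).$$
Therefore $w\le Q_t(ue^{-\varepsilon})$. Integrating over $u$, we get
$$\theta^\tau\{(1-\alpha)\zeta(t_0)+\alpha\zeta(t_1)-\zeta(t)\}\le(e^\varepsilon-1)\,\theta^\tau\zeta(t)-e^\varepsilon\int_{e^{-\varepsilon}}^1Q_t(u)\,du.$$
The last interval has length at most $\varepsilon$. By (A.1), the right side is $\lesssim j\varepsilon\log(e/\varepsilon)$. Take the supremum over $\theta$. $\square$

The next lemma is of a classical type; see Hyers and Ulam (1952) and Brudnyi and Kalton (2000). We include a proof because the constant must not depend on the dimension of the range.

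**Lemma A.2** (Nearly affine maps). *Let $O\subset R^K$ be nonempty, bounded, open and convex. Suppose that $g:O\to R^d$ satisfies*
$$|(1-\alpha)g(t_0)+\alpha g(t_1)-g\{(1-\alpha)t_0+\alpha t_1\}|\le\eta$$
*for all $t_0,t_1\in O$ and $\alpha\in[0,1]$. Then $g$ is uniformly within $(2K+1)(2K+3)\eta$ of an affine map.*

**Proof.** Choose a simplex with vertices in $O$ whose volume is at least half the supremum of such volumes. Barycentric coordinates are signed ratios of volumes, so those of any $t\in O$ lie in $[-2,2]$. Subtract an affine map so that $g$ vanishes at the vertices. Induction on the dimension of the faces gives $|g|\le K\eta$ on the simplex.

Let $\bar t$ be the centroid and $\alpha=1/(2K+3)$. The barycentric coordinates of $(1-\alpha)\bar t+\alpha t$ are at least $(1-\alpha)/(K+1)-2\alpha=0$. This point is thus in the simplex, and $\alpha|g(t)|\le\eta+2K\eta$. $\square$

The third lemma combines the parametrization of a convex surface used by Dudley (1974) with that of a monotone map due to Minty (1962).

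**Lemma A.3** (Partition). *Let $O$ be an open convex subset of the unit ball of $R^K$, and let $v:O\to[0,1]$ be convex. Among the points where $v$ is differentiable, put*
$$E_0=\{|\nabla v|\le1\},\qquad E_i=\{2^{i-1}<|\nabla v|\le2^i\}\quad(i\ge1).$$
*Then $\mathrm{vol}(E_i)\lesssim2^{-i}$. For $0<\varepsilon\le1$, the set $E_i$ has a partition into $\lesssim2^{i(K-1)/2}\varepsilon^{-K/2}$ Borel classes such that any two points in one class satisfy*
$$\{\nabla v(t_1)-\nabla v(t_2)\}^\tau(t_1-t_2)<\varepsilon. \tag{A.2}$$

**Proof.** The variation of $v$ along any line is at most $2$. Hence $\int_O|\nabla v|\lesssim1$, and Markov's inequality gives the volume bound.

Let $i\ge1$ and $s=2^{1-i}$. For $t\in E_i$, put $u=\nabla v(t)/|\nabla v(t)|$. Convexity and $0\le v\le1$ give
$$u^\tau(x-t)\le s\qquad(x\in O). \tag{A.3}$$
It follows that $1-s\le\mathrm{dist}(t+u,O)\le1$.

Group the points of $E_i$ according to the cube, in a grid of side $\sqrt s$, that contains $t+u$. All the cubes used lie in the shell $\{y:|\mathrm{dist}(y,O)-1|\le r\}$, where $r=s+\sqrt{Ks}$. This shell has volume $\lesssim r$. For $r<1$ this follows from the coarea formula, since convex subsets of a fixed ball have bounded surface area. For $r\ge1$ it holds because the shell lies in a ball of radius $3+\sqrt K$. So there are $\lesssim s^{-(K-1)/2}$ groups.

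Fix a point $t'$ in a group, with associated unit vector $u'$, and let $t$ be in the same group. By (A.3), $(t-t')^\tau(u-u')\ge-2s$. Also $|t+u-t'-u'|^2\le Ks$. Therefore
$$|t-t'|^2+|u-u'|^2\le(K+4)s.$$
Using (A.3) again,
$$u'^\tau(t-t')\le s,\qquad u'^\tau(t'-t)=u^\tau(t'-t)+(u'-u)^\tau(t'-t)\lesssim s.$$
Define
$$\Delta=s^{-1}u'u'^\tau+s^{-1/2}(I-u'u'^\tau),\qquad x(t)=\Delta(t-t'),\qquad y(t)=\Delta^{-1}\nabla v(t).$$
The preceding bounds give $|x(t)|\lesssim1$. Since $|\nabla v(t)|\le2/s$ and $|(I-u'u'^\tau)u|\le|u-u'|\lesssim\sqrt s$, we also have $|y(t)|\lesssim1$. For $i=0$, use a single group and $\Delta=I$; the same two bounds hold.

Divide each group according to the cube, in a grid of side $\sqrt{\varepsilon/K}$, that contains $x(t)+y(t)$. This gives $\lesssim\varepsilon^{-K/2}$ classes per group. For two points in one class, write $x_l=x(t_l)$ and $y_l=y(t_l)$. The left side of (A.2) equals
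$$(x_1-x_2)^\tau(y_1-y_2)\le\tfrac14|x_1+y_1-x_2-y_2|^2\le\varepsilon/4. \qquad\square$$

**Proof of Theorem 1.** Fix $0<\lambda\le1$, and let $\mathcal N(\lambda)$ be the number of eigenvalues of $G$ that are at least $\lambda$.

*Step 1: reduction to piecewise affine approximation.* Suppose that $\tilde\zeta$ is affine on each of $N_*$ disjoint Borel sets and is zero elsewhere. Its values lie in a subspace of dimension at most $(K+1)N_*$. The compression of $G$ to the orthogonal complement has trace at most $E|\zeta(T)-\tilde\zeta(T)|^2$. By interlacing,
$$\mathcal N(\lambda)\le(K+1)N_*+\lambda^{-1}E|\zeta(T)-\tilde\zeta(T)|^2. \tag{A.4}$$

*Step 2: approximation on layers.* For each nonempty $\Omega_j$, apply Lemma A.3 to $v(x)=V(jx/a)/j$ on $(a/j)\Omega_j$. Let $E_{ij}=(j/a)E_i\cap\{j-1\le V<j\}$. These sets partition $\Omega$ up to a null set, and
$$j^2P(T\in E_{ij})\lesssim j^{K+2}e^{-j}2^{-i}\lesssim2^{-i-j}.$$
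Put $n_i=2^{i(K-1)/2}$. On $E_{ij}$ there are two choices.

(a) Take $\tilde\zeta=0$. This uses no pieces. By Lemma A.1, it contributes $\lesssim2^{-i-j}$ to the mean squared error.

(b) For $0<\varepsilon\le1$, use Lemma A.3 with tolerance $\varepsilon/j$. This gives $\lesssim j^{K/2}n_i\varepsilon^{-K/2}$ classes. By convexity and (A.2), the class containing a point $t'$ lies in the open convex set
$$\{t\in\Omega_j:V(t)-V(t')-\nabla V(t')^\tau(t-t')<\varepsilon\}.$$
On this set, $V$ minus an affine function takes values in $[0,\varepsilon)$. Lemmas A.1 and A.2 therefore give an affine map whose distance from $\zeta$ is $\lesssim j\varepsilon\log(e/\varepsilon)$ there. Use that map on the class. The contribution of $E_{ij}$ to the mean squared error is then $\lesssim2^{-i-j}\varepsilon^2\log^2(e/\varepsilon)$.

*Step 3: choice of tolerances.* Put
$$x_{ij}=\frac{2^{-i-j}}{\lambda n_i}=\lambda^{-1}2^{-j-i(K+1)/2}.$$
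Use (a) when $x_{ij}\le1$. For the finitely many other pairs, use (b) with $\varepsilon=\{x_{ij}\log^2(ex_{ij})\}^{-2/(K+4)}$. Then $\log(e/\varepsilon)\lesssim\log(ex_{ij})$, and (A.4) gives
$$\mathcal N(\lambda)\lesssim\sum_{j\ge1}j^{K/2}\sum_{i\ge0}n_iF(x_{ij}),\qquad F(x)=\begin{cases}x,&x\le1,\\ \{x\log^2(ex)\}^{K/(K+4)},&x>1.\end{cases}$$

*Step 4: summation.* If $K=1$, then $n_i=1$ and $F(x_{ij})\le\{x_{ij}\log^2(e/\lambda)\}^{1/5}$. Hence
$$\mathcal N(\lambda)\lesssim\lambda^{-1/5}\log^{2/5}(e/\lambda).$$

If $K\ge2$, put $\gamma=(K-1)/(K+1)$. Then $n_i=(2^j\lambda x_{ij})^{-\gamma}$, so
$$\mathcal N(\lambda)\lesssim\lambda^{-\gamma}\sum_{j\ge1}j^{K/2}2^{-j\gamma}\sum_{i\ge0}x_{ij}^{-\gamma}F(x_{ij}).$$
The $x_{ij}$ form a geometric sequence in $i$. Since $\gamma<1$, the terms with $x_{ij}\le1$ have a bounded sum. If $K\ge3$, then $\gamma>K/(K+4)$, so the other terms also have a bounded sum. Thus $\mathcal N(\lambda)\lesssim\lambda^{-\gamma}$.

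If $K=2$, both exponents equal $1/3$. There are $\lesssim\log(e/\lambda)$ indices $i$ with $x_{ij}>1$, and each term is at most $\log^{2/3}(e/\lambda)$. Thus $\mathcal N(\lambda)\lesssim\lambda^{-1/3}\log^{5/3}(e/\lambda)$.

Finally, take $\lambda$ to be the $k$th eigenvalue of $G$, if it is positive, so that $k\le\mathcal N(\lambda)$. Either $\lambda\le k^{-5}$, in which case the theorem holds, or $\log(e/\lambda)\le5\log(ek)$. In the second case, solving the three bounds for $\lambda$ completes the proof. $\square$

**Lemma A.4** (Limits). *Suppose that the random vectors $(X_l,Y_l)$ converge in distribution to $(X,Y)$, that $E|X_l|^2\to E|X|^2<\infty$, and that $\mathrm{Cov}(X)$ is nonsingular. Then $\liminf_l\lambda_r(X_l|Y_l)\ge\lambda_r(X|Y)$.*

**Proof.** For any bounded continuous vector function $g$,
$$\mathrm{Cov}\{E(X_l|Y_l)\}\succeq\mathrm{Cov}(X_l)-E[\{X_l-g(Y_l)\}\{X_l-g(Y_l)\}^\tau].$$
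The variables $|X_l|^2$ are uniformly integrable, so both matrices on the right converge to their counterparts for $(X,Y)$. Apply (3.1), and then let $g(Y)$ approach $E(X|Y)$ in $L^2$. $\square$

**Proof of Theorem 2.** In both examples, write $\zeta_\theta(t)=E(\theta^\tau W|T=t)$ for $\theta\in R^n$, and $b=E\zeta_\theta(T)$.

*Step 1: Example 1.* The density $f_T$ on $[0,1]$ is proportional to $\prod_j\{1-e^{-\ell_j(t)}\}$. This product lies between $1-ne/N>1/2$ and $1$. Therefore $1/2\le f_T\le2$. Also,
$$E(W_j|T=t)=\psi\{\ell_j(t)\},\qquad\psi(\ell)=1-\frac{\ell}{e^\ell-1}.$$
As $\ell\to\infty$, both $\psi'(\ell)$ and $-\psi''(\ell)$ are asymptotic to $\ell e^{-\ell}$. So there is an absolute constant $n_0$ such that, for $n\ge n_0$,
$$\psi'(L)\ge\frac{L}{2N},\qquad\max_{[L-1,L]}|\psi''|\le3\psi'(L).$$

Fix a smooth function $\chi$ supported in $(-1/2,1/2)$, with $0\le\chi\le1$ and $\chi(0)=1$. Put $\chi_i(t)=\chi\{N(t-t_i)\}$. The second derivative of $\psi\{\ell_j(t)\}$ consists of an atom $-\psi'(L)$ at $t_j$ and the density $\psi''\{\ell_j(t)\}I(t>t_j)$. Hence
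$$\int\zeta_\theta\chi_i''=-\psi'(L)\theta_i+\sum_{j=1}^nr_{ij}\theta_j,\qquad|r_{ij}|\le\frac{3\psi'(L)}N.$$
The matrix $(r_{ij})$ has operator norm at most $3n\psi'(L)/N=\psi'(L)/2$. Since $\int\chi_i''=0$, it follows that
$$\sum_{i=1}^n\Big\{\int(\zeta_\theta-b)\chi_i''\Big\}^2\ge\frac{L^2}{16N^2}|\theta|^2. \tag{A.5}$$

The $\chi_i''$ have disjoint supports and squared $L^2$ norms $N^3\int(\chi'')^2$. Bessel's inequality and $f_T\ge1/2$ now give
$$\mathrm{Var}\{\zeta_\theta(T)\}\gtrsim L^2N^{-5}|\theta|^2.$$
Given $T$, the $W_j$ are independent with second moments at most $2$. Thus
$$\mathrm{Var}(\theta^\tau W)\le\mathrm{Var}\{\zeta_\theta(T)\}+2|\theta|^2.$$
By (3.1), $\lambda_n(X|T)\gtrsim L^2N^{-5}$. Taking $n=\max(k+1,n_0)$ gives $\lambda_{1+k}(X|T)\gtrsim R_1(k)$.

*Step 2: Example 2.* If $|t|\le1$ and $H_j(t)>0$, then $|t-u_j|^2<2\delta^2$. So at each point of the unit ball, at most one $H_j$ is positive, and its value is at most $1$. Hence $f_T\ge e^{-1}2^{-K}$ on the ball.

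The caps $A_j=\{|t|\le1,\ u_j^\tau t>1-\delta^2/2\}$ are disjoint, and their common volume is $\gtrsim\delta^{K+1}$. They lie outside $A_0=\{|t|\le1-\delta^2\}$, so their total volume is at most $\mathrm{vol}(A_0)$.

Write $\zeta_\theta-b=\sum_j\theta_jH_j-b'$ with $b'$ constant. The square of this function equals $b'^2$ on $A_0$. On $A_j$, where $H_j\ge1/2$, it is at least $\theta_j^2/8-b'^2$. Integrating over these sets gives
$$\mathrm{Var}\{\zeta_\theta(T)\}\gtrsim\int_{|t|\le1}(\zeta_\theta-b)^2\,dt\gtrsim\delta^{K+1}|\theta|^2.$$
Since $\mathrm{Var}(\theta^\tau W)=\mathrm{Var}\{\zeta_\theta(T)\}+|\theta|^2$, we get $\lambda_n(X|T)\gtrsim\delta^{K+1}$. Taking $n=K+k$ gives $\lambda_{K+k}(X|T)\gtrsim R_K(k)$.

*Step 3: passage to skew-normal laws.* Write $x=(t,w)$ and $\mathcal P=\{x:c_i^\tau x+\nu_i\ge0,\ i=1,\ldots,q\}$. Consider the density proportional to
$$\exp\Big(-\frac\varepsilon2|x|^2-\sum_jw_j\Big)\prod_{i=1}^q\Phi\Big(\frac{c_i^\tau x+\nu_i}\varepsilon\Big).$$
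Completing the square puts it in the form (2.1), with $\Sigma=\varepsilon^{-1}I$ and $D=\varepsilon^2I$. As $\varepsilon\to0$, the displayed function converges to (4.1) almost everywhere.

For $\varepsilon\le1$ we have $\Phi(y/\varepsilon)\le\exp\{-\min(y,0)^2/2\}$. The inequalities defining $\mathcal P$ include $w_j\ge0$ and two-sided bounds on each coordinate of $t$. The displayed functions are therefore dominated by one function that is integrable against $1+|x|^2$. So the normalized densities converge in $L^1$ with weight $1+|x|^2$.

By Lemma A.4, the bounds of Steps 1 and 2 hold, with half the constant, for small $\varepsilon$. For $K=1$, take $Y=T$. For $K\ge2$, round $T$ to finite grids that become finer and wider, apply Lemma A.4 again, and let $Y$ label the grid point. $\square$

**Proof of Corollary 1.** For the upper bound, put $g(Y)=E(\theta^\tau Z|Y)$ and $c_\theta(y)=E\{g(Y)I(Y\le y)\}$, so that $\theta^\tau M\theta=\int c_\theta^2\,dF_Y$. Let $y_i=F_Y^{-1}(i/k)$ for $0<i<k$, with $y_0=-\infty$ and $y_k=\infty$. Each open interval $I_i=(y_{i-1},y_i)$ has probability at most $1/k$.

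Impose the $k-1$ linear conditions $c_\theta(y_i)=0$. For $y\in I_i$, the Cauchy–Schwarz inequality gives
$$c_\theta(y)^2\le k^{-1}E\{g(Y)^2I(Y\in I_i)\}.$$
Hence $\theta^\tau M\theta\le k^{-2}Eg(Y)^2$. With $k$ further linear conditions, $Eg(Y)^2\le\lambda_{k+1}|\theta|^2$. Thus $\kappa_{2k}\le k^{-2}\lambda_{k+1}$. Theorem 1 and the monotonicity of $\kappa_r$ give the upper bound.

For the lower bound, take Example 1 with $Y=T$, and now put $c_\theta(y)=\mathrm{Cov}\{\theta^\tau W,I(T\le y)\}$. Then $c_\theta'=(\zeta_\theta-b)f_T$, so
$$\int(\zeta_\theta-b)\chi_i''=-\int c_\theta\,(\chi_i''/f_T)'.$$
The function $\log f_T$ is Lipschitz with constant $n/(N/e-1)\le1$. So the functions $(\chi_i''/f_T)'$ have squared $L^2$ norms $\lesssim N^5$, and their supports are disjoint. By (A.5) and Bessel's inequality,
$$\int c_\theta^2\,dF_T\gtrsim L^2N^{-7}|\theta|^2.$$
Each $E(W_j|T=t)$ has oscillation $\lesssim L/N$. Therefore $\mathrm{Var}(\theta^\tau W)\lesssim(1+nL^2/N^2)|\theta|^2\lesssim|\theta|^2$, and $\kappa_n\gtrsim L^2N^{-7}$.

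Under the approximation in Step 3 above, $\mathrm{Cov}(X)$ converges, $\mathrm{Cov}\{X,I(T\le y)\}$ converges uniformly in $y$, and the law of $T$ converges in total variation. Thus $M$ converges, and the bound passes to a skew-normal predictor. $\square$

**Proof of Theorem 3.** Put $s=\lfloor r/m\rfloor$. Let $J$ be the component label, and let $T=B^\tau X$. Then
$$\mathrm{Var}\{E(\theta^\tau X|T)\}\le\mathrm{Var}\{E(\theta^\tau X|J)\}+E\big[\mathrm{Var}\{E(\theta^\tau X|T,J)\mid J\}\big].$$
The first term on the right vanishes on a subspace of codimension at most $m-1$. For each component, the ratio in (3.1), with $T$ in place of $Y$, is at most $\Lambda_{K,1}(s)$ on a subspace of codimension at most $s-1$. The intersection of these $m+1$ subspaces has codimension at most $ms-1$. On it, the right side is at most
$$\Lambda_{K,1}(s)\,E\{\mathrm{Var}(\theta^\tau X|J)\}\le\Lambda_{K,1}(s)\,\mathrm{Var}(\theta^\tau X).$$
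Hence $\lambda_r(X|Y)\le\lambda_{ms}(X|T)\le\Lambda_{K,1}(s)$.

Conversely, let $X^0$ be any centered skew-normal vector, and let $T^0=B_0^\tau X^0$ with $B_0$ of rank $K$. Let $J$ be uniform on $\{1,\ldots,m\}$ and independent of $X^0$. Put
$$X^*=\big(I(J=1)X^0,\ldots,I(J=m)X^0,\ I(J=2),\ldots,I(J=m)\big).$$
Both $\mathrm{Cov}(X^*)$ and $\mathrm{Cov}\{E(X^*|J,T^0)\}$ are block diagonal. The eigenvalues $\lambda_i(X^*|J,T^0)$ consist of those of $X^0$ given $T^0$, each repeated $m$ times, together with $m-1$ ones. Since $r\le ms+m-1$,
$$\lambda_r(X^*|J,T^0)\ge\lambda_s(X^0|T^0).$$

Form $X_\varepsilon$ by adding independent $N(0,\varepsilon^2)$ noise to every coordinate of $X^*$ outside the $J$th of the first $m$ blocks. Given $J$, this vector is skew-normal. Let $X_\varepsilon^{(j)}$ be its $j$th block, and let $d_{\varepsilon j}$ be the perturbed version of $I(J=j)$. With $e_1$ the first coordinate vector of $R^K$, put
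$$T_\varepsilon=B_0^\tau\sum_{j=1}^mX_\varepsilon^{(j)}+\varepsilon^{-1/2}e_1\sum_{j=2}^m(j-1)d_{\varepsilon j}.$$
This is a linear function of $X_\varepsilon$ of rank $K$, and
$$T_\varepsilon=T^0+\varepsilon^{-1/2}(J-1)e_1+o_P(1).$$
Rounding $\varepsilon^{1/2}e_1^\tau T_\varepsilon$ recovers $J-1$ with probability tending to one. So a function of $T_\varepsilon$ converges in probability to $(J,T^0)$. By Lemma A.4,
$$\liminf_{\varepsilon\to0}\lambda_r(X_\varepsilon|T_\varepsilon)\ge\lambda_s(X^0|T^0).$$
Let $Y$ be a one-to-one Borel function of $T_\varepsilon$, and take the supremum over $X^0$ and $B_0$. This proves the identity. The last assertion follows from Theorems 1 and 2. $\square$

**Proof of Theorem 4.** We first construct a limiting law. Let $\xi_1,\ldots,\xi_p$ be independent uniform variables on $[0,1]$. Let $J$ be independent of them, with $P(J=j)=\pi_j\propto\eta^j$ for $j=1,\ldots,p$. Put $X_j^*=\xi_jI(J\ge j)$.

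As $\eta\to0$, the covariance matrix of the variables $X_j^*/\sqrt{\pi_j}$ tends to $\mathrm{diag}(1/12,1/3,\ldots,1/3)$. The variable $\xi_jI(J=j)/\sqrt{\pi_j}$ is a function of $(J,\xi_J)$. It predicts $X_j^*/\sqrt{\pi_j}$ with mean squared error at most $P(J>j)/\pi_j$, which tends to zero. We may therefore fix $\eta$ so that $\lambda_p(X^*|J,\xi_J)>1-\varepsilon$.

Let $\beta=(\rho,\rho^2,\ldots,\rho^p)^\tau$, and let $\hat J$ be the integer nearest to $\log(\beta^\tau X^*)/\log\rho$. As $\rho\to\infty$,
$$(\hat J,\ \rho^{-\hat J}\beta^\tau X^*)\to(J,\xi_J)\quad\text{almost surely}.$$
By Lemma A.4, we may fix $\rho$ so that $\lambda_p(X^*|\beta^\tau X^*)>1-\varepsilon$.

It remains to approximate $X^*$ by skew-elliptical vectors. For $\sigma>0$ and $\omega>1$, let $(\Xi,U)$ be a scale mixture whose $i$th component, $i=1,\ldots,p$, is
$$N_{3p}\Big(0,\ \omega^{2i+1}\,\mathrm{diag}(\omega^{-2},\omega^{-4},\ldots,\omega^{-2p},\ \sigma^2I_{2p})\Big).$$
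Let $X$ have the law of $\Xi$ given that $U_j\le\Xi_j$ and $U_{p+j}\le1-\Xi_j$ for all $j$. This is one skew-elliptical law with $q=2p$. Choose the $i$th mixing weight proportional to $\pi_i$ divided by the probability of the selection event in component $i$. The weights after selection are then exactly $\pi_i$.

As $\sigma\to0$, dominated convergence shows that the $i$th component of $X$ converges, together with its second moments, to the law on $[0,1]^p$ with density proportional to
$$\prod_{j=1}^p\exp\{-\omega^{2(j-i)-1}x_j^2/2\}.$$
As $\omega\to\infty$, the coordinates $j\le i$ of this law become uniform, and the coordinates $j>i$ tend to zero. The iterated limit of $X$ is thus $X^*$. Two applications of Lemma A.4 give $\lambda_p(X|\beta^\tau X)>1-\varepsilon$ for large $\omega$ and then small $\sigma$. $\square$
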